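# Learning with Subquadratic Communication in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When training data are spread over several machines, the machines can afford to exchange parameter vectors but not their data. This paper determines how accurately a parameter in $\mathbb R^N$ can be learned in a given number of rounds by protocols that exchange $o(N^2)$ bits and are otherwise unrestricted. For rotationally invariant models with a Gaussian prior, we show that a scalar state evolution bounds the error of every such protocol in the large-system limit. The bound holds on every network and requires no convexity. For log-concave likelihoods, such as logistic regression, it is attained by sending one vector per machine per round. For generalized linear models split over many machines, the bound becomes the state evolution of generalized approximate message passing (GAMP). In particular, no algorithm with $o(N^2)$ memory and a bounded number of passes over the data can beat the GAMP fixed point, whatever its running time.

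## I. Introduction

### A. Learning from Distributed Data

Suppose that $M$ machines hold data sets $D_1,\dots,D_M$, which are independent given an unknown $\theta\sim\mathcal N(0,I_N)$. The main example is the generalized linear model (GLM), with independent samples

$$x_a\sim\mathcal N(0,I_N/N),\qquad y_a\sim p(\cdot\mid\langle x_a,\theta\rangle),\tag{1}$$

whose number is proportional to $N$. Pooling the data means sending on the order of $N^2$ numbers, while a gradient or a local estimate has only $N$. The *distributed learning problem* is:

$$\text{Given a communication schedule, find the least error attainable with }o(N^2)\text{ bits.}\tag{2}$$

Arjevani and Shamir [2] proved multi-round lower bounds for distributed optimization under a structural assumption on the algorithm, and an assumption-free bound for one round. They asked for assumption-free bounds for multiple rounds. They also noted that their hard instances do not arise from randomly partitioned data. Problem (2) is the statistical form of their question, and we seek its answer with exact constants.

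### B. Analysis via Message Passing

Our starting point is the multi-layer vector approximate message passing (ML-VAMP) analysis of Pandit, Sahraee-Ardakan, Rangan, Schniter and Fletcher [1]. There, the layers of a network are joined by independent Haar matrices. Each layer computes a local estimate and subtracts the part that it was told. Conditioning on the past imposes only a few linear constraints on each Haar matrix. The corrected messages therefore behave like the truth plus Gaussian noise, with variances that follow a scalar *state evolution* (SE).

That argument analyzes one algorithm. We turn it into a lower bound on all protocols by treating machines as layers, and by conditioning on an arbitrary transcript of $o(N^2)$ bits in place of the linear constraints. Enough rotational randomness survives to keep the corrected message Gaussian. The same randomness shows that everything else a machine sends is useless.

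### C. Main Contributions

- For every schedule and every rotationally invariant model satisfying two regularity conditions, the SE lower bounds the error of all $o(N^2)$-bit protocols (Theorem 1).
- For log-concave likelihoods, messages of $O(N\log N)$ bits attain this bound (Theorem 2). This solves (2) for such models.
- For GLMs, which need not be log-concave, we verify the conditions (Theorem 3). We then obtain explicit bounds for many machines and for multi-pass streaming (Theorem 4).

### D. Prior Work

The multi-round bounds of [2]–[4] concern worst-case objectives and span-type algorithms. The information-theoretic bounds of [5], [6] cover arbitrary protocols up to constant factors, but do not separate one round from many once each machine may send a whole vector. The bit complexity of worst-case regression is studied in [7]. Dobriban and Sheng [8] computed the exact risk of one-shot weighted averaging of ridge estimates.

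The algorithm below is not new. It is expectation propagation [9] with scalar variances, as in [1], [10], and its use on partitioned data is reviewed in [11]. Our contribution is its optimality.

GAMP [12], [13] is conjectured to be optimal among efficient algorithms, and can fall short of the Bayes error [14]. The closest lower bound is due to Celentano, Montanari and Wu [15], who proved its optimality among general first-order methods. See [16] for a recent comparison of AMP with polynomial estimators. Our protocols may apply any function to their local data. Memory lower bounds for regression and related problems appear in [17], [18], without sharp constants. The one-pass learning curve in Theorem 4 goes back to work on specific online algorithms [19]–[21].

The proof also borrows three devices: induction over rounds, as in pointer chasing [22]; a weak side observation, as in proofs of replica formulas [14]; and continuity of entropy in Wasserstein distance [23].

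## II. Message Passing on a Schedule

### A. Problem Formulation

A *schedule* is a finite set of *events* with a strict partial order $\prec$. Each event $e$ has an owner $o(e)\in\{1,\dots,M\}$, and events with the same owner are totally ordered.

In a *$B$-bit protocol*, the owner of $e$ reads its own data and all messages $\pi_f$ with $f\prec e$. It then emits a message $\pi_e$ of $B$ bits and outputs an estimate $\theta_e^{\rm out}\in\mathbb R^N$. Both are arbitrary measurable functions of these inputs and of a shared random seed.

For a network with graph distances $d_{ij}$, take the events to be the pairs $(i,t)$, $0\le t\le T$. Put $(j,t')\preceq(i,t)$ when $t'+d_{ij}\le t$, so that messages are relayed along shortest paths. A server is a machine without data. A stream is a totally ordered schedule.

### B. The Algorithm

For $\Gamma\ge0$, let $S_\Gamma=\Gamma\theta+\sqrt\Gamma Z$, with $Z$ an independent standard Gaussian vector. Let $p_i(D\mid\theta)$ be the likelihood of machine $i$. Its *estimation function* $g_i(D,u,\Gamma)$ is the mean of the density proportional to

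$$p_i(D\mid x)\exp\big(\langle u,x\rangle-\tfrac{1+\Gamma}{2}\|x\|^2\big).$$

Thus $g_i(D_i,S_\Gamma,\Gamma)=\mathbb E[\theta\mid D_i,S_\Gamma]$. Let $L(e)$ contain, for each machine other than $o(e)$, its last event preceding $e$, if there is one.

**Algorithm 1.** At event $e$, machine $i=o(e)$ computes

$$u_e=\sum_{f\in L(e)}m_f,\qquad \theta_e^{\rm out}=g_i(D_i,u_e,\Gamma_e),\qquad m_e=\theta_e^{\rm out}/v_e-u_e.$$

It sends $m_e$ with coordinates clipped to $[-N,N]$ and rounded to multiples of $1/N$. The scalars $\Gamma_e,v_e$ are given by (5) below.

## III. Analysis in the Large-System Limit

### A. Large-System Model

*System model.* The schedule is fixed and $N\to\infty$. For each machine we assume the following.

**(A1)** The group $SO(N)$ acts measurably on the standard Borel data space, and $(O\theta,OD_i)$ has the law of $(\theta,D_i)$ for every $O\in SO(N)$.

**(A2)** The likelihood is positive and $C^1$ in $\theta$, and $\mathbb E\|\nabla_\theta\log p_i(D_i\mid\theta)\|^2=O(N)$.

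**(A3)** There is a nonincreasing, right-continuous *MSE function* $\mathcal E_i$ on $[0,\infty)$ such that, at each continuity point $\Gamma>0$,

$$N^{-1}\|\theta-g_i(D_i,S_\Gamma,\Gamma)\|^2\to\mathcal E_i(\Gamma)\quad\text{in probability}.\tag{3}$$

The left side of (3) has bounded second moment, so its mean converges too. By (A2) and the Gaussian log-Sobolev inequality, $I(\theta;D_i,S_\Gamma)=O(N)$, which implies $\mathcal E_i>0$.

*State evolution.* Define

$$\gamma_i(\Gamma)=1/\mathcal E_i(\Gamma)-1-\Gamma.\tag{4}$$

Linearly combining an estimate of error $v$ with an independent observation of precision $t$ gives error $(1/v+t)^{-1}$. Hence $\gamma_i$ is nonnegative and nondecreasing. The SE is

$$\Gamma_e=\sum_{f\in L(e)}\gamma_{o(f)}(\Gamma_f),\qquad v_e=\mathcal E_{o(e)}(\Gamma_e).\tag{5}$$

This is the analogue for a schedule of the recursion in [1, Theorem 4].

### B. Optimality of the State Evolution

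**Theorem 1.** *Assume (A1)–(A3). For every sequence of protocols with $B=o(N^2)$ and every event $e$,*

$$\liminf_{N\to\infty}\frac1N\mathbb E\|\theta-\theta_e^{\rm out}\|^2\ge v_e,\qquad \frac{\langle\theta,\theta_e^{\rm out}\rangle^2}{\|\theta\|^2\|\theta_e^{\rm out}\|^2}\le1-v_e+o_P(1),\tag{6}$$

*where $0/0=0$.*

**Theorem 2.** *If, in addition, each likelihood is log-concave in $\theta$, then Algorithm 1 satisfies $N^{-1}\mathbb E\|\theta-\theta_e^{\rm out}\|^2\to v_e$ at every event.*

*Proof.* See Appendix C.

One algorithm is therefore optimal for all machines and all times simultaneously. Enlarging its messages to any $o(N^2)$ size gains nothing. On a network, the optimal error of machine $i$ after $t$ rounds is $\mathcal E_i(\Gamma_{i,t})$, where

$$\Gamma_{i,t}=\sum_{j\ne i:\ d_{ij}\le t}\gamma_j(\Gamma_{j,t-d_{ij}}).$$

### C. Generalized Linear Models and Connections to GAMP

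Consider (1). Assume that $p>0$ and that $\ell(y,z)=\log p(y\mid z)$ is $C^2$ in $z$, with $|\partial_z\ell|,|\partial_z^2\ell|\le K$. This includes logistic regression and many non-log-concave models. Put $v=1/(1+\Gamma)$ and $p_v(y\mid\omega)=\mathbb E\,p(y\mid\omega+\sqrt v\,G)$ for $G\sim\mathcal N(0,1)$. Define

$$J(\Gamma)=\mathbb E\big[(\partial_\omega\log p_v(y\mid\omega))^2\big],\qquad\omega\sim\mathcal N(0,1-v),\quad y\sim p_v(\cdot\mid\omega).$$

Appendix D shows that $J$ is bounded, nondecreasing and Lipschitz.

**Theorem 3.** *Let a machine hold $n$ samples, with $n/N\to\alpha>0$. Then (A1) and (A2) hold, and every subsequence has a further subsequence on which (A3) holds. For each $R$, there are $C,\alpha_0>0$, depending only on $K$ and $R$, such that every such limit satisfies*

$$\gamma(\Gamma)\le\alpha J(\Gamma)+C\alpha^{3/2}\qquad(0\le\Gamma\le R,\ \alpha\le\alpha_0).\tag{7}$$

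*Proof.* See Appendix D.

For log-concave models the finite-$N$ MSE functions are uniformly Lipschitz (Appendix C-D). Passing to subsequences, the optimal error in logistic regression is thus within $o(1)$ of the value obtained by running (5) with the finite-$N$ functions.

**Theorem 4.** *Let there be $n$ samples in total, with $n/N\to\alpha$, and fix $T\ge1$.*

*(a) Split the samples among machines holding at most $o(N)$ samples each. Any protocol with $T$ simultaneous broadcast rounds and $o(N^2)$ bits in total obeys (6), with $v_e$ replaced by $1/(1+\Lambda_T)$, where*

$$\Lambda_0=0,\qquad\Lambda_{t+1}=\alpha J(\Lambda_t).\tag{8}$$

*(b) Any algorithm with $o(N^2)$ bits of memory that makes $T$ passes over the samples, in one fixed order, obeys (6), with $v_e$ replaced by $1/(1+\Lambda(T\alpha))$, where*

$$\Lambda(t)=\int_{(t-\alpha)_+}^tJ(\Lambda(t'))\,dt'.\tag{9}$$

*Proof.* See Appendix D.

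Recursion (8) is the SE of Bayes-optimal GAMP [12]–[14]. An iteration of GAMP takes one round and $O(MN\log N)$ bits, so (a) matches that SE when $M=o(N/\log N)$.

Both $\Lambda_T$ and $\Lambda(T\alpha)$ are at most the smallest root $\Lambda_*$ of $\Lambda=\alpha J(\Lambda)$. This root is the fixed point approached by GAMP. Any gap between it and the Bayes error is therefore an unconditional barrier for both classes of algorithms.

## IV. Conclusion

For log-concave rotationally invariant models, the best error on any schedule is determined by the single-machine MSE functions through (5). The lower bound holds without log-concavity, but we have not shown that it is attained in that generality. The analysis also requires a Gaussian prior and a fixed number of rounds, and (A2) excludes noiseless observations.

## Appendix A: Notation and Standard Inequalities

Write $\|X\|_N^2=N^{-1}\mathbb E\|X\|^2$, using the Frobenius norm for matrices. Write $X\approx X'$ if $\|X-X'\|_N\to0$. We use the following facts, with $Z$ an independent standard Gaussian.

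**(F1)** By convexity, $\mathrm{KL}(\mu*\mathcal N(0,\sigma^2I)\,\|\,\nu*\mathcal N(0,\sigma^2I))\le W_2^2(\mu,\nu)/(2\sigma^2)$.

**(F2)** If $\nu$ is Gaussian with covariance $\delta I$, then $W_2^2(\mu,\nu)\le2\delta\,\mathrm{KL}(\mu\|\nu)$ [24].

**(F3)** If $\nu$ is Haar measure on $SO(k)$, $k\ge3$, then $W_2^2(\mu,\nu)\le(C/k)\,\mathrm{KL}(\mu\|\nu)$ in Frobenius distance, with $C$ universal. This combines the log-Sobolev inequality in [25, Ch. 5] with [26].

**(F4)** If the noise in $S_t$ is independent of $(\theta,W)$, then $I(\theta;S_t\mid W)=\frac N2\int_0^t\|\theta-\mathbb E[\theta\mid W,S_{t'}]\|_N^2\,dt'$ [27].

**(F5)** By de Bruijn's identity, $h(\theta+\eta Z\mid W)-h(\theta\mid W)\le\frac{\eta^2}2\mathbb E\|\nabla_\theta\log p(\theta\mid W)\|^2$.

**(F6)** If $A$ and $A'$ are independent given $(\theta,W)$, the chain rule gives $I(\theta;A\mid W,A')\le I(\theta;A\mid W)$.

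Let $d_\delta(X\mid W)$ be the minimum of $\|X-\sqrt\delta G\|_N$ over couplings in which $G$ is standard Gaussian and independent of $W$. Equivalently,

$$d_\delta(X\mid W)^2=N^{-1}\mathbb E\,W_2^2\big(\mathrm{Law}(X\mid W),\mathcal N(0,\delta I)\big).$$

An optimal $G$ can be drawn from a kernel depending only on $(X,W)$. The quantity $d_\delta$ is 1-Lipschitz in $X$ and can only increase when $W$ is enlarged.

**Lemma 1.** *If $0<\varepsilon\le1$, $d_\delta(X\mid W)\le\varepsilon$ and $I(X;A\mid W)\le\varepsilon N$, then $d_\delta(X\mid W,A)\le C_\delta\sqrt\varepsilon$.*

*Proof.* By (F1), the law of $X+\sqrt\varepsilon Z$ given $W$ has expected divergence at most $\varepsilon N/2$ from $\mathcal N(0,(\delta+\varepsilon)I)$. Conditioning also on $A$ adds at most $\varepsilon N$. Now apply (F2). Removing the added noise from both laws costs at most $2\sqrt\varepsilon$. ∎

## Appendix B: General Lemmas on Short Transcripts

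Call $Y$ *diffuse given $W$* if $HY\approx0$ for every sequence of matrices $H$ such that:

- $H$ is a function of $W$ and independent auxiliary randomness;
- $\|H\|_{\rm op}\le2$ and $\mathbb E\|H\|_F^2=o(N)$.

Taking a rank-one projection shows that $\langle Y,b\rangle=o_P(\sqrt N)\|b\|$ for any vector $b$ determined by $W$.

Call $\Gamma\ge0$ *regular* for machine $i$ if $\mathcal E_i$ is continuous at $\Gamma$ and (3) holds there.

**Lemma 2.** *Let $(\theta,D,u)$ have the law of $(\theta,D_i,S_\Gamma)$, with $\Gamma$ regular, and put $\hat\theta=g_i(D,u,\Gamma)$. Suppose $I(\theta;W\mid D,u)=o(N)$. Then every estimate based on $(D,u,W)$ has normalized MSE at least $\mathcal E_i(\Gamma)-o(1)$, and $\theta-\hat\theta$ is diffuse given $(D,u,W)$.*

*Proof.* Let $S_t'$ be a further independent observation of precision $t$. Let $\mu(t)$ and $\mu_W(t)$ be the minimum normalized MSEs given $(D,u,S_t')$ and $(D,u,S'_t,W)$. Both are nonincreasing, and $\mu_W\le\mu$. By (F4),

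$$\frac N2\int_0^{2t}(\mu-\mu_W)=I(S'_{2t};W\mid D,u)\le I(\theta;W\mid D,u)=o(N).$$

Averaging over $[t,2t]$ gives

$$\liminf\mu_W(t)\ge\mathcal E_i(\Gamma+2t).\tag{10}$$

Since $\mu_W(0)\ge\mu_W(t)$, letting $t\downarrow0$ proves the first claim.

For the second, absorb the auxiliary randomness into $W$. Let $P$ project onto the right singular vectors of $H$ with singular value above $\varepsilon$, so that $\mathbb E\operatorname{rank}P=o(N)$. The estimate $(I-P)\hat\theta+PS'_t/t$ has normalized MSE

$$\mathcal E_i(\Gamma)-\|P(\theta-\hat\theta)\|_N^2+o(1).$$

Comparing with (10) and letting $t\downarrow0$ gives $P(\theta-\hat\theta)\approx0$. Finally, $\|Hy\|\le2\|Py\|+\varepsilon\|y\|$, and $\varepsilon$ is arbitrary. ∎

This proof uses only the convergence of the means in (3). The next lemma replaces the Haar conditioning step of [1].

**Lemma 3.** *Let $u\in\mathbb R^N$ and $Y\in\mathbb R^{N\times k}$, with $k$ fixed. Suppose that the law of $(u,D,Y)$ is $SO(N)$-invariant and that $Y^{\mathsf T}Y/N\to\Sigma$ in $L^1$, for a deterministic $\Sigma$. Let $\Pi$ satisfy*

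$$I(D;\Pi\mid u)=o(N^2),\qquad I(Y;\Pi\mid D,u)=o(N),$$

*and let $Y$ be diffuse given $(D,u,\Pi)$. Then there is a coupling with $Y\approx G$, where $G$ has i.i.d. $\mathcal N(0,\Sigma)$ rows and is independent of $(u,\Pi)$.*

*Proof.* All independence statements and mutual informations in this proof are conditional on $u$. Draw an independent Haar element $V$ of the stabilizer of $u$, which is a copy of $SO(N-1)$, or $SO(N)$ if $u=0$. By invariance, $(\tilde D,\tilde Y)=(VD,VY)$ is independent of $V$. Hence

$$I(V;\Pi,\tilde D)=I(V;\Pi\mid\tilde D)\le I(V,\tilde D;\Pi)=I(D;\Pi)=o(N^2),\tag{11}$$

$$I(V;\tilde Y\mid\Pi,\tilde D)\le I(V,\Pi;\tilde Y\mid\tilde D)=I(\Pi;Y\mid D)=o(N).\tag{12}$$

By (11) and (F3), there is a Haar element $V'$, independent of $(\Pi,\tilde D)$, with $\mathbb E\|V-V'\|_F^2=o(N)$. Draw it from a kernel depending only on $(V,\Pi,\tilde D,u)$.

Data processing and (12) then give $I(V';\tilde Y,\Pi,\tilde D)=o(N)$. A second use of (F3) yields a Haar element $V''$, independent of $(\tilde Y,\Pi,\tilde D)$, with $\mathbb E\|V'-V''\|_F^2=o(1)$. Now

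$$Y-V''^{\mathsf T}\tilde Y=(I-V'^{\mathsf T}V)Y+(V'-V'')^{\mathsf T}\tilde Y.$$

The first term is $\approx0$ by diffuseness. The second is $\approx0$ because $\|V'-V''\|_{\rm op}$ is bounded and tends to zero in probability, while $\|Y\|_F^2/N$ is uniformly integrable.

Let $P$ project onto the span of $u$. Then

$$V''^{\mathsf T}\tilde Y=PY+Q\,(Y^{\mathsf T}(I-P)Y)^{1/2},$$

where $Q$ is a uniform orthonormal $k$-frame in $u^\perp$, independent of $\Pi$. Diffuseness gives $PY\approx0$, so $Y\approx\sqrt NQ\Sigma^{1/2}$. Realize $Q$ as the polar factor of $(I-P)G_0$, with $G_0$ a standard Gaussian matrix independent of $(u,\Pi)$. Then $\sqrt NQ\approx G_0$, and we take $G=G_0\Sigma^{1/2}$. ∎

## Appendix C: Proofs of Theorems 1 and 2

### A. Overview of the Induction

We may fix the seed and take the protocol to be deterministic. We will attach an exactly Gaussian observation of $\theta$ to each message, and show that the message then carries only $o(N)$ further information.

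Add an event $0$, which has no owner and precedes all others. It reveals an independent observation $r_0=S_s$. Accordingly, add $s$ to the right side of the first equation in (5).

Each $\Gamma_e$ is then strictly increasing in $s$. Since the $\mathcal E_i$ have countably many discontinuities, all but countably many $s>0$ make every $\Gamma_e$ regular for $o(e)$. Fix any $s\ge0$ with this property.

Let $e^-$ be the previous event of $o(e)$. Define

$$\delta_0=s,\qquad\delta_e=\gamma_{o(e)}(\Gamma_e)-\gamma_{o(e)}(\Gamma_{e^-}),$$

omitting the last term if $e^-$ does not exist. Call an event *foreign* to $i$ if $i$ does not own it. By telescoping and induction, $\Gamma_e$ is the sum of $\delta_f$ over the $f\prec e$ foreign to $o(e)$, and $\delta_e\ge0$.

We construct vectors $r_e$ in an order compatible with $\prec$. Write $R_e=(r_e,\pi_e)$, and use $R_{\prec e}$, $R_{\preceq e}$ and $R_{\mathcal U}$ for the corresponding collections. With $i=o(e)$, the vector $r_e$ is drawn from a kernel depending only on $(\theta,D_i,R_{\prec e})$. This kernel has a density if $\delta_e>0$, and $r_e=0$ otherwise. The protocol itself ignores these vectors.

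In this appendix, $u_e$ denotes the sum of $r_f$ over the $f\prec e$ foreign to $i$, and $\hat\theta_e=g_i(D_i,u_e,\Gamma_e)$. The induction hypotheses for $e\ne0$ are:

**(H1)** Given $(\theta,R_{\prec e})$, the law of $r_e$ is $\mathcal N(\delta_e\theta,\delta_eI)$.

**(H2)** $I(\theta;r_e\mid D_i,R_{\prec e})=o(N)$ and $I(\theta,D_i;r_e\mid R_{\prec e})=O(N\log N)$.

**(H3)** $v_e\sum_{f\preceq e}r_f\approx\hat\theta_e$.

**(H4)** $I(\theta;\pi_e\mid R_{\prec e},r_e)=o(N)$.

Event $0$ has no message and satisfies (H1) by definition.

### B. Consequences of the Hypotheses

Call a set of events *initial* if it contains $0$ and all predecessors of its members.

**Lemma 4.** *Let $\mathcal U$ be an initial set of constructed events. Given $(\theta,R_{\mathcal U})$, the data sets are independent. The conditional law of $D_i$ depends only on $(\theta,R_{\preceq l})$, where $l$ is the last event of $i$ in $\mathcal U$, or only on $\theta$ if there is none.*

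*Consequently, if $f\notin\mathcal U$ has all its predecessors in $\mathcal U$, then $R_f$ is independent of $(R_{\mathcal U},(D_j)_{j\ne o(f)})$ given $(\theta,R_{\prec f})$.*

*Proof.* Given $\theta$, the joint density is the product of the likelihoods and one kernel for each event. Group the factors by owner. The group of machine $i$ involves only $D_i$ and $R_{\preceq l}$. The last claim follows because $R_f$ is generated from $(\theta,D_{o(f)},R_{\prec f})$. ∎

**Lemma 5.** *Let $\mathcal U$ be initial and fix $i$. Suppose (H1) and (H2) hold on $\mathcal U\setminus\{0\}$, and (H4) holds at the events there that are foreign to $i$. Let $u$ and $\Gamma$ be the sums of $r_f$ and $\delta_f$ over all foreign $f\in\mathcal U$. List $\mathcal U$ in any order compatible with $\prec$. Then:*

*(a) For foreign $f$, the noise $r_f-\delta_f\theta$ is $\mathcal N(0,\delta_fI)$ and is independent of $\theta$, $D_i$ and the earlier records. Thus $(\theta,D_i,u)$ has the law of $(\theta,D_i,S_\Gamma)$.*

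*(b) $I(\theta;R_{\mathcal U}\mid D_i,u)=o(N)$.*

*(c) $I(D_i;R_{\mathcal U}\mid u)=o(N^2)$.*

*(d) For an independent standard Gaussian $Z$ and $\eta>0$,*
$$I(Z;\theta+\eta Z,D_{1:M},R_{\mathcal U})\le C\eta^2N+o(N).$$

*Proof.* Part (a) follows from (H1) and Lemma 4.

For (b), expand $I(\theta;R_{\mathcal U}\mid D_i)$ by the chain rule, revealing $r_f$ before $\pi_f$.

- If $i$ owns $f$, then $\pi_f$ contributes zero, and $r_f$ contributes $o(N)$ by (F6) and (H2).
- A foreign $\pi_f$ contributes $o(N)$ by Lemma 4, (F6) and (H4).
- By (a) and (F6), a foreign $r_f$ contributes at most $I(\theta;r_f\mid D_i,\text{earlier foreign }r\text{'s})$.

The bounds in the last item sum to $I(\theta;u\mid D_i)$, because $u$ is a sufficient statistic for the foreign $r$'s. Subtracting this quantity proves (b).

For (c), use $I(D_i;R_{\mathcal U}\mid u)\le I(D_i;R_{\mathcal U})$. In the chain rule, each event contributes $O(B+N\log N)$ by (H2).

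For (d), put $W=(D_{1:M},r_0)$. The chain rule, (F6) and (H2) give $I(\theta;R_{\mathcal U}\mid W)=o(N)$. The left side of (d) equals

$$h(\theta+\eta Z\mid W,R_{\mathcal U})-h(\theta\mid W,R_{\mathcal U})\le h(\theta+\eta Z\mid W)-h(\theta\mid W)+o(N).$$

Apply (F5). The posterior score given $W$ has mean square $O(N)$ by (A2). ∎

### C. Inductive Step

Assume (H1)–(H4) at all nonzero predecessors of $e$. Write $D=D_{o(e)}$ and drop the subscript $e$ from $u,\hat\theta,v,\Gamma,\delta$. A superscript $-$ denotes the same quantity at $e^-$, and $\Pi=R_{\preceq e^-}$. If $e^-$ does not exist, take $\Pi$ trivial and set $u^-=\hat\theta^-=0$, $\Gamma^-=0$, $v^-=1$.

Put $\tau=\Gamma-\Gamma^-$ and $\xi=u-u^-$. By (4), $\delta=1/v-1/v^--\tau$. Apply Lemma 5(a), listing the events $f\preceq e^-$ first. It gives

$$\xi=\tau\theta+\sqrt\tau Z,$$

with $Z$ standard Gaussian and independent of $(\theta,D,\Pi)$. If $\tau=0$, take $Z$ independent of everything.

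The increment of the corrected message, and its noise, are

$$\Delta=\hat\theta/v-\hat\theta^-/v^--\xi,\qquad\zeta=\Delta-\delta\theta.$$

Note that $\Delta$ is a function of $(D,R_{\prec e})$.

**Step 1: Joint Gaussianity.** Let $Y$ have columns $Y_1=\theta-\hat\theta^-$, $Y_2=Z$ and $Y_3=\theta-\hat\theta$. By Lemmas 5(b) and 2, $Y_3$ is diffuse given $(D,R_{\prec e})$. Its inner products with $\hat\theta$, $\hat\theta^-$ and $\xi$ are therefore $o_P(N)$. Together with (3) and the independence of $Z$, this gives

$$\frac{Y^{\mathsf T}Y}{N}\to\Sigma=\begin{pmatrix}v^-&0&v\\0&1&-\sqrt\tau\,v\\v&-\sqrt\tau\,v&v\end{pmatrix}.$$

The convergence holds in $L^1$ because the entries have bounded second moments.

If $e^-$ exists, we apply Lemma 3 to $(u^-,D,Y)$ and $\Pi$. Its remaining hypotheses hold as follows.

- The law is invariant, since $Y$ is an equivariant function of $(\theta,D,u^-,Z)$.
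- Lemma 5(c) gives $I(D;\Pi\mid u^-)=o(N^2)$.
- Lemma 5(b) gives $I(Y;\Pi\mid D,u^-)\le I(\theta,Z;\Pi\mid D,u^-)=o(N)$.
- Given $(D,\Pi)$, the columns $Y_1$ and $Y_3$ are diffuse by Lemma 2 at $e^-$ and at $e$. The column $Y_2$ is diffuse by independence.

If $e^-$ does not exist, we apply Lemma 3 with its $u$, $D$ and $\Pi$ all trivial. In that case $Y$ is diffuse by rotational invariance.

In both cases, $Y$ is close to a Gaussian matrix independent of $\Pi$. Now $\zeta=Y_1/v^--\sqrt\tau Y_2-Y_3/v$. Under $\Sigma$, this combination has variance $\delta$ and is uncorrelated with the first two columns. Also, $\hat\theta^-$ is close to a function of $\Pi$ by (H3). Hence, for some law $\nu_\Pi$ on $\mathbb R^{2N}$,

$$\mathbb E\,W_2^2\big(\mathrm{Law}(\theta,\xi,\zeta\mid\Pi),\ \nu_\Pi\otimes\mathcal N(0,\delta I)\big)=o(N).\tag{13}$$

**Step 2: Conditional Gaussianity.** We claim that

$$d_\delta(\zeta\mid\theta,R_{\prec e})\to0.\tag{14}$$

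Fix $\eta>0$, and let $\theta'=\theta+\eta Z_1$ and $\xi'=\xi+\eta Z_2$, with fresh standard Gaussians $Z_1,Z_2$. Add noise of size $\eta$ to all three blocks in (13). Then (F1), the chain rule for divergence, and (F2) give

$$d_\delta(\zeta\mid\theta',\xi',\Pi)\le2\eta+o(1).$$

Define

$$\zeta'=\mathbb E[\theta\mid D,u^-,\xi']/v-\hat\theta^-/v^--\xi'-\delta\theta'.$$

The pair $(u^-,\xi')$ has total precision $\Gamma'=\Gamma^-+\tau^2/(\tau+\eta^2)$. Thus $\|\hat\theta-\mathbb E[\theta\mid D,u^-,\xi']\|_N^2$ is the difference of the finite-$N$ MSEs at $\Gamma'$ and $\Gamma$. Since $\Gamma$ is regular, $\limsup_N\|\zeta-\zeta'\|_N\to0$ as $\eta\downarrow0$.

The vector $\zeta'$ is a function of $(D,\theta',\xi',\Pi)$. By Lemma 4, $D$ is independent of $(R_{\prec e},Z_1,Z_2)$ given $(\theta,\Pi)$. Therefore

$$\begin{aligned}I(\zeta';\theta,R_{\prec e}\mid\theta',\xi',\Pi)&\le I(D;\theta\mid\theta',\xi',\Pi)=I(D;Z_1\mid\theta',\xi',\Pi)\\&\le I(Z_1;\theta',D,R_{\prec e})\le C\eta^2N+o(N),\end{aligned}$$

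where the last step is Lemma 5(d). Apply Lemma 1 to $\zeta'$, with $W=(\theta',\xi',\Pi)$ and $A=(\theta,R_{\prec e})$. Letting $N\to\infty$ and then $\eta\downarrow0$ proves (14).

**Step 3: Construction of $r_e$.** If $\delta=0$, set $r_e=0$. Then $r_e\approx\Delta$ by (14), and (H1) and (H2) are trivial.

Otherwise, let $G$ attain the distance in (14). Let $\sigma^2$ be the larger of that distance and $1/N$, so that $\sigma\to0$. For large $N$, define

$$r_e=\delta\theta+\sqrt{\delta-\sigma^2}\,G+\sigma Z_3,$$

with $Z_3$ a fresh standard Gaussian. This gives (H1). Moreover,

$$r_e=\Delta+b+\sigma Z_3,\qquad b=\sqrt{\delta-\sigma^2}\,G-\zeta,\qquad\|b\|_N=O(\sigma^2).$$

The capacity bound for a Gaussian channel gives

$$I(\theta;r_e\mid D,R_{\prec e})\le\frac{N\|b\|_N^2}{2\sigma^2}=o(N),\qquad I(\theta,D;r_e\mid R_{\prec e})\le\frac N2\log\Big(1+\frac C{\sigma^2}\Big).$$

This proves (H2). In both cases $r_e\approx\Delta$, so

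$$\sum_{f\preceq e}r_f\approx\hat\theta^-/v^-+\xi+\Delta=\hat\theta/v,$$

which is (H3).

**Step 4: The message adds no information.** Put $c=v\sum_{f\preceq e}r_f$. By (H3), $\|\theta-c\|_N^2\to v$. The maximum-entropy property of the Gaussian gives

$$h(\theta\mid R_{\prec e},r_e)\le\tfrac N2\log(2\pi\mathrm e\,v)+o(N).\tag{15}$$

Lemma 5 now applies to $\{f\preceq e\}$ and machine $o(e)$, since it does not require (H4) at $e$. Together with Lemma 2, it verifies the hypotheses of Lemma 3 for $(u,D,\theta-\hat\theta)$ and the transcript $R_{\preceq e}$. Hence $d_v(\theta-c\mid R_{\preceq e})\to0$. By (F1) and the convergence of the second moment,

$$h(\theta+\eta Z_4\mid R_{\preceq e})\ge\tfrac N2\log\big(2\pi\mathrm e\,(v+\eta^2)\big)-o(N)$$

for a fresh $Z_4$. By Lemma 5(d),

$$h(\theta+\eta Z_4\mid R_{\preceq e})-h(\theta\mid R_{\preceq e})=I(Z_4;\theta+\eta Z_4,R_{\preceq e})\le C\eta^2N+o(N).$$

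Since $\eta$ is arbitrary, $h(\theta\mid R_{\preceq e})\ge\frac N2\log(2\pi\mathrm e\,v)-o(N)$. Subtracting this from (15) proves (H4) and completes the induction.

### D. Completion of the Proofs

*Proof of Theorem 1.* The output at $e$ is a function of $(D_{o(e)},R_{\prec e})$. Lemmas 5(b) and 2 give the first bound in (6), with $v_e$ computed at side precision $s$.

They also show that $\theta-\hat\theta_e$ is diffuse. Hence $\|\hat\theta_e\|^2/N\to1-v_e$ in probability, and

$$|\langle\theta,\theta_e^{\rm out}\rangle|\le\big(\|\hat\theta_e\|+o_P(\sqrt N)\big)\|\theta_e^{\rm out}\|.$$

This is the second bound. Finally, let $s\downarrow0$ through admissible values. By monotonicity and right-continuity, the perturbed SE converges to (5). ∎

*Proof of Theorem 2.* By the Brascamp–Lieb inequality, the posterior covariance satisfies $\operatorname{Cov}\preceq I$. This covariance is the Jacobian of $g_i$ in $u$, so $g_i$ is 1-Lipschitz in $u$.

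The finite-$N$ MSE has derivative $-N^{-1}\mathbb E\operatorname{tr}\operatorname{Cov}^2$ in $\Gamma$, so it is also 1-Lipschitz. Hence $\mathcal E_i$ is continuous. The posterior means at precisions $0$ and $t$ differ by at most $\sqrt t$ in $\|\cdot\|_N$, so (3) extends to $\Gamma=0$. Every $\Gamma\ge0$ is thus regular, and we may run the construction with $s=0$ and empty messages $\pi_e$.

We show by induction that the messages of Algorithm 1 satisfy

$$m_e\approx\sum_{f\preceq e,\ o(f)=o(e)}r_f.$$

If this holds before $e$, then the algorithm's input at $e$ is $\approx u_e$. Its output is then $\approx\hat\theta_e$ by the Lipschitz property, and (H3) gives the claim at $e$. Clipping and rounding are negligible, because clipping is 1-Lipschitz and the sum above is Gaussian with bounded coordinate variances. Finally, $\|\theta-\hat\theta_e\|_N^2\to v_e$. ∎

## Appendix D: Proofs of Theorems 3 and 4

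### A. Properties of $J$

The first two derivatives of $\log p_v$ in $\omega$ are $\mathbb E[\partial_z\ell]$ and $\mathbb E[\partial_z^2\ell]+\operatorname{Var}(\partial_z\ell)$, computed under the law of $z$ given $(y,\omega)$. They are bounded by $K$ and $K+K^2$. In particular, $J\le K^2$.

Let $\omega_q$ be a Brownian motion on $[0,1]$. For each $y$, both $p_{1-q}(y\mid\omega_q)$ and its $\omega$-derivative are martingales. With $q=1-v$, Itô's formula applied to $(\partial_\omega p_v)^2/p_v$ gives

$$\frac{dJ}{dq}=\mathbb E(\partial_\omega^2\log p_v)^2\in[0,(K+K^2)^2].$$

So $J$ is nondecreasing and Lipschitz in $\Gamma$. Applied to $p_v\log(p_v/p(y\mid0))$, with $z=\omega_1$, it gives

$$\iota(\Gamma):=I(z;y\mid\omega_q)=\frac12\int_\Gamma^\infty\frac{J(t)}{(1+t)^2}\,dt.\tag{16}$$

The bound $|\ell(y,z)-\ell(y,0)|\le K|z|$ justifies the interchanges of derivatives and integrals.

### B. Proof of Theorem 3

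Rotating all the $x_a$ gives (A1). Given $\theta$, the score $\sum_a\partial_z\ell(y_a,\langle x_a,\theta\rangle)x_a$ is centered, with covariance at most $K^2(n/N)I$. This gives (A2). By Helly's theorem, the finite-$N$ MSE functions converge along a subsequence to some $\mathcal E$ at its continuity points. It remains to prove concentration and (7).

*Concentration.* Realize $S_t$ as $t\theta$ plus a Brownian motion. Let $\hat\theta_t=\mathbb E[\theta\mid D,S_t]$, and put

$$F_t=\log\mathbb E_{w\sim\mathcal N(0,I)}\exp\Big(\sum_a\big[\ell(y_a,\langle x_a,w\rangle)-\ell(y_a,0)\big]+\langle S_t,w\rangle-\tfrac t2\|w\|^2\Big).$$

Deleting sample $a$ changes $F_t$ by at most the logarithm of the average of $\mathrm e^{K|\langle x_a,w\rangle|}$ under the posterior without that sample. A draw $w$ from this posterior is marginally $\mathcal N(0,I)$ and independent of $x_a$. So the change has bounded second moment, and the Efron–Stein inequality gives $\mathbb E\operatorname{Var}(F_t\mid\theta,S_t)=O(N)$.

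Next consider the function $\mathbb E[F_t\mid\theta,S_t]$. Its gradient in $S_t$ is $\mathbb E[\hat\theta_t\mid\theta,S_t]$. Its gradient in $\theta$ is the conditional covariance of $F_t$ with the score, whose squared norm is at most $K^2(n/N)\operatorname{Var}(F_t\mid\theta,S_t)$. Both gradients have mean square $O(N)$. The Gaussian Poincaré inequality now gives $\operatorname{Var}F_t=O(N)$.

By Itô's formula,

$$dF_t=\tfrac12\|\hat\theta_t\|^2dt+\langle\hat\theta_t,d\beta_t\rangle,$$

where $\beta$ is the innovation Brownian motion. Thus $(tN)^{-1}\int_\Gamma^{\Gamma+t}\|\hat\theta_{t'}\|^2dt'$ has vanishing variance for each fixed $t>0$.

The quantity $\|\hat\theta_{t'}-\hat\theta_\Gamma\|_N^2$ is a difference of MSEs. Letting $t\downarrow0$ at a continuity point therefore gives $\|\hat\theta_\Gamma\|^2/N\to1-\mathcal E(\Gamma)$ in probability. The proof of Lemma 2, which needs only convergence of means, gives $\langle\theta-\hat\theta_\Gamma,\hat\theta_\Gamma\rangle=o_P(N)$. Since $\|\theta\|^2/N\to1$, this proves (3).

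*Expansion in $\alpha$.* Let $\iota_N=I(\theta;y_1\mid x_1,S_\Gamma)$. Since $\|x_1\|\to1$, we have $\iota_N\to\iota(\Gamma)\le K^2/2$. Writing $D_{<a}$ for the first $a-1$ samples, the chain rule gives

$$I(\theta;D\mid S_\Gamma)=n\iota_N-\sum_aI(y_a;D_{<a}\mid x_a,S_\Gamma).$$

By (F2), the posteriors given $(D_{<a},S_\Gamma)$ and given $S_\Gamma$ can be coupled at mean squared distance at most $2n\iota_N$. Also, $\mathrm{KL}(p(\cdot\mid z)\|p(\cdot\mid z'))\le K(z-z')^2/2$. By convexity of divergence, each term of the sum is at most $Kn\iota_N/N$. Hence

$$N^{-1}I(\theta;D\mid S_\Gamma)=\alpha\iota(\Gamma)+O(\alpha^2)+o(1).$$

Subtract this identity at $\Gamma'=\Gamma+\sqrt\alpha$ from the one at $\Gamma$. Using (F4), (4) and (16),

$$\int_\Gamma^{\Gamma'}\frac{\gamma(t)\,dt}{(1+t)(1+t+\gamma(t))}=\alpha\int_\Gamma^{\Gamma'}\frac{J(t)\,dt}{(1+t)^2}+O(\alpha^2).$$

Since $\gamma$ and $J$ are nondecreasing,

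$$\frac{\gamma(\Gamma)}{(1+\Gamma')(1+\Gamma'+\gamma(\Gamma))}\le\frac{\alpha J(\Gamma')}{(1+\Gamma)^2}+O(\alpha^{3/2}).$$

For $\Gamma\le R$ and small $\alpha$, this first gives $\gamma(\Gamma)=O(\alpha)$. Since $J$ is Lipschitz, it then gives (7). ∎

### C. Proof of Theorem 4

Fix a large integer $M'$ and put $h=\alpha/M'$. We reduce each setting to $M'$ machines with $(h+o(1))N$ samples each. It suffices to prove the bounds along subsequences on which (A3) holds for all these machines.

Take $R=\alpha K^2+1$. For large $M'$, induction using (7) keeps every $\Gamma_e$ below $R$. We may therefore use $\gamma_i\le hJ+Ch^{3/2}$ throughout.

(a) Merge the machines into $M'$ groups. Use the events $(i,t)$, $0\le t\le T$, with $(j,t')\prec(i,t)$ when $t'<t$. By (5), $\Gamma_{i,0}=0$ and

$$\max_i\Gamma_{i,t+1}\le\alpha J\big(\max_i\Gamma_{i,t}\big)+O(\sqrt h).$$

Since $J$ is nondecreasing and Lipschitz, $1/v_{(i,T)}\le1+\Lambda_T+O(\sqrt h)$. Apply Theorem 1 and let $M'\to\infty$.

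(b) Equation (9) has a unique solution, obtained by Picard iteration from zero. It is Lipschitz because $J$ is bounded. It is at most $\Lambda_*$ because each Picard iterate is.

Split the stream into $M'$ consecutive blocks. Use totally ordered events $k=0,\dots,TM'-1$, one for each visit to a block, with the memory state as the message. By (5),

$$\Gamma_k\le h\sum_{l=(k-M')_+}^{k-1}J(\Gamma_l)+O(\sqrt h).$$

The values $\Lambda(kh)$ satisfy the corresponding equality up to $O(h)$. The discrete Gronwall inequality, applied to $(\Gamma_k-\Lambda(kh))_+$, gives $\Gamma_k\le\Lambda(kh)+O(\sqrt h)$. At the last event, $1/v_e\le1+\Lambda(T\alpha)+O(\sqrt h)$. Apply Theorem 1 and let $M'\to\infty$. ∎
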